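# Sample Complexity of Robust Reinforcement Learning with a Shared Model Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample theory for robust reinforcement learning (RL) rests largely on rectangularity, which lets nature perturb every state-action pair separately. A simulator with one wrong setting, however, makes the same error everywhere. We study this non-rectangular problem. Known dynamics on an arbitrary state space are driven by i.i.d. disturbances, whose real law is one fixed member of a ball around an unknown nominal law. The policy may adapt to the disturbances it observes, and the robust Bellman equation no longer applies. For the chi-square ball of radius $c_r\ge1$, we prove that the minimax sample complexity is $\tilde\Theta(c_r/((1-\gamma)^5\epsilon^2))$, whatever the numbers of states and disturbances. For the KL ball, the complexity is also free of these numbers, but is exponential in $1/\epsilon$. For the total variation ball, it is linear in the number of disturbances. We also show that the rectangular robust policy can lose a constant fraction of the attainable value.

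## 1 Introduction

Robust RL trains a policy in a simulator and asks it to perform well on every nearby system. Panaganti and Kalathil (2022) bounded the number of simulator samples this requires for total variation (TV), chi-square and Kullback-Leibler (KL) uncertainty sets. Their bounds carry a dimension factor from a covering argument. They asked whether this factor is fundamental, and proposed going beyond the tabular setting.

Their theory assumes a rectangular uncertainty set, but their experiments test a different kind of mismatch. In the gambler's problem they change the bias of one coin, which is then used in every state and at every time. Such a *shared* mismatch is natural in simulation, where one noise model drives all transitions. Protecting against a separate coin in each state can be very conservative (Section 4).

A shared mismatch removes the usual tools. The return is a nonconvex function of the disturbance law, and dynamic programming over states fails. A good policy may use its history to infer which law it faces. When there are many possible disturbances, those seen at deployment are absent from the training sample, so the empirical problem does not specify how to respond to them. We ask: *how many nominal samples are needed to compete with the best history-dependent robust policy?*

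| Uncertainty set | TV | Chi-square | KL |
|---|---|---|---|
| Minimax sample complexity | $\Theta(\lvert\mathcal X\rvert/\epsilon^2)$ | $\tilde\Theta(c_rH^5/\epsilon^2)$ | $\exp\tilde\Theta(H^2/\epsilon)$ |
| Regime | fixed $H$ and $c_r\le1/8$ | $c_r\ge1$, large $H$ | fixed $c_r$ and $\lvert\mathcal A\rvert$ |

*Table 1. Results for small $\epsilon$. Here $H=1/(1-\gamma)$, $\mathcal X$ is the disturbance set and $\mathcal A$ is the action set.*

**Contributions.**

(1) We give an algorithm that is minimax optimal, up to logarithmic factors, for the chi-square set with $c_r\ge1$. It needs no smoothness, linear structure or restriction on the policies. Its guarantee is on the expected return in each real system. A variant is $\epsilon$-optimal for all real systems at once, with high probability, at an extra factor of $\tilde O(H\log|\mathcal X|)$.

(2) We prove upper and lower bounds for the other two sets. In particular, a dimension factor is unavoidable for TV under a shared mismatch.

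(3) We show that the nominal policy and the rectangular robust policy can both be suboptimal by $\Omega(H)$.

These results are statistical. Our algorithms are not computationally efficient.

### 1.1 Related Work

**Robust RL.** The rectangular model is due to Iyengar (2005) and Nilim and El Ghaoui (2005). In that model, Xu et al. (2023) and Shi et al. (2023) removed the covering factor. The latter obtained minimax rates for TV, and for chi-square with $c_r\gtrsim1$.

The closest learning result is that of Wang et al. (2024), who also assume known dynamics and sampled disturbances. Their adversary may change the law at every step, which restores a Bellman equation, and their rates use Lipschitz assumptions. Fiechtner and Blanchet (2026) study a common disturbance law in linear-quadratic control. We know of no earlier dimension-free learning guarantee for general dynamics with a common law.

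**Other related works.** Ghosh and Lam (2019) study worst-case i.i.d. inputs to a fixed simulation, without control. They prove that a sampled ball covers the performance of a fixed interior law. Lemma 3 is a finite-sample relative of their result.

Proposition 1 gives the opposite inequality. It is an analogue of the $O(\epsilon^{-2})$ sampling theorems for Max-Cut and dense constraint satisfaction of Bender and Krauthgamer (2026) and Bei and Wu (2026). The former also reduce a nonlinear comparison to linear problems. Our chaining follows Srebro et al. (2010).

The main new step is from evaluating one policy to learning an adaptive one. It combines leave-one-out symmetry (Haussler et al., 1994), the stability of bagging (Soloff et al., 2024), and an information bound in the style of Steinke and Zakynthinou (2020). Our high-probability variant is inspired by recursive localization for saddle-point problems (Bassily et al., 2023).

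**Notations.** We write $\mu h=\sum_x\mu(x)h(x)$ and $\|h\|_\mu=(\mu h^2)^{1/2}$. The letter $C$ denotes an absolute constant that may change between lines. The symbol $\tilde O$ hides polylogarithmic factors in $H$, $1/\epsilon$, $1+c_r$ and $|\mathcal A|$ only.

## 2 Preliminaries: Robust MDP with a Shared Mismatch

The state space $\mathcal S$ is any set. The action set $\mathcal A$ and the disturbance set $\mathcal X$ are finite, with $|\mathcal A|\ge2$. From a given state $s_0$, the system evolves as
$$s_{t+1}=f(s_t,a_t,x_{t+1}),\qquad x_1,x_2,\ldots\ \text{i.i.d. with law }Q.$$
The map $f$, the reward $r(s,a)\in[0,1]$ and the discount factor $\gamma\in[1/2,1)$ are known.

Disturbances are observed. A policy $\pi$ draws $a_t$ from a distribution depending on $(x_{1:t},a_{0:t-1})$. We write $\pi(a_{0:t}\|x_{1:t})$ for the probability that it plays $a_{0:t}$ when the disturbances are $x_{1:t}$. A mixture of policies is again a policy. The value of $\pi$ is $V_{\pi,Q}=\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t)$.

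**Uncertainty set.** For $c_r>0$, let $\mathcal P(\mu)=\{Q:D(Q,\mu)\le c_r\}$, where $D$ is one of
$$D_{\rm tv}=\tfrac12\|Q-\mu\|_1,\qquad D_{\rm c}=\sum_x\frac{(Q(x)-\mu(x))^2}{\mu(x)},\qquad D_{\rm kl}=\sum_xQ(x)\log\frac{Q(x)}{\mu(x)}.$$
For the nominal law $P^o$, define
$$V^\pi=\min_{Q\in\mathcal P(P^o)}V_{\pi,Q},\qquad V^*=\max_\pi V^\pi.$$

**Learning criteria.** A learner draws at most $N$ independent samples from the unknown $P^o$ and returns a policy $\hat\pi$. Let $0<\epsilon<H$.

* The learner is *$\epsilon$-accurate* if $\mathbb E V_{\hat\pi,Q}\ge V^*-\epsilon$ for every $P^o$ and every $Q\in\mathcal P(P^o)$. Equivalently, the randomized policy "draw the sample, then follow $\hat\pi$" is $\epsilon$-optimal. This is the criterion of sampling-based planning (Kearns et al., 2002).
* The learner is *$(\epsilon,\delta)$-PAC* if, for every $P^o$, $V^{\hat\pi}\ge V^*-\epsilon$ with probability at least $1-\delta$. Here nature may inspect the training sample.

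An $(\epsilon,\epsilon/H)$-PAC learner is $2\epsilon$-accurate, so our lower bounds also apply to such learners.

**Truncation.** Put $L=\lceil H\log(2H/\epsilon)\rceil$ and $\alpha=\epsilon/(2H)$. For $x\in\mathcal X^L$, let
$$R_\pi(x)=\frac1H\,\mathbb E\Big[\sum_{t=0}^L\gamma^tr(s_t,a_t)\,\Big|\,x_{1:L}=x\Big]\in[0,1].$$
Define
$$J(\pi,Q)=Q^{\otimes L}R_\pi,\qquad F_\pi(\mu)=\min_{Q\in\mathcal P(\mu)}J(\pi,Q),\qquad v^*=\max_\pi F_\pi(P^o).$$
Since $HJ(\pi,Q)\le V_{\pi,Q}\le HJ(\pi,Q)+\epsilon/2$, it suffices to attain $J\ge v^*-\alpha$.

## 3 Algorithm and Sample Complexity

### 3.1 Bagged Robust Replanning (BRR) Algorithm

For a finite multiset $B$ of disturbances, let $\hat P_B$ be its empirical law. Fix a policy $\pi_B$ maximizing $F_\pi(\hat P_B)$, chosen arbitrarily if $B$ is empty. We write $B+x_{1:t}$ for $B$ with $x_1,\ldots,x_t$ added.

> **Algorithm 1 (BRR with parameter $n$).**
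>
> 1. Draw $M\sim\mathrm{Poisson}(2n)$. If $M>4n$, return $\pi_\emptyset$. Otherwise draw $Z=(z_1,\ldots,z_M)$ from $P^o$. Write $Z_I=\{z_i:i\in I\}$.
> 2. At each time $t=0,\ldots,L$, having observed $x_{1:t}$, form
> $$p_t(a_{0:t})=2^{-M}\sum_{I\subseteq[M]}\pi_{Z_I+x_{1:t}}(a_{0:t}\|x_{1:t}).$$
> 3. Draw $a_t$ from its conditional law under $p_t$, given the actions already played. Act arbitrarily if that law is undefined or if $t>L$.

The algorithm adds the real disturbances to the nominal sample and solves the problem again *from time zero*. Averaging over subsamples keeps the new solution nearly consistent with the past actions.

### 3.2 Sample Complexity

**Theorem 1 (TV Uncertainty Set).**

(a) An optimal robust policy for the empirical law is $\epsilon$-accurate when $N\ge|\mathcal X|H^4/\epsilon^2$.

(b) Let $c_r\le1/8$ and $\epsilon\le c_r^2H/512$, and let $|\mathcal X|\ge4/c_r^2+2$ be even. There is a system with two actions and $|\mathcal X|+4$ states on which every $\epsilon$-accurate learner needs
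$$N\ge\frac{c_r^4|\mathcal X|H^2}{C\epsilon^2}.$$

*Remark 1.* For fixed $H$ and $c_r$, TV-robust learning therefore costs as much as estimating all of $P^o$ in total variation.

The next theorem is our main result.

**Theorem 2 (Chi-square Uncertainty Set).**

(a) For every system, BRR is $\epsilon$-accurate with a sample budget
$$N=4n\le C\,\frac{(1+c_r)H^2L^3}{\epsilon^2}\Big(\log|\mathcal A|+\log^4\frac{(1+c_r)HL}{\epsilon}\Big)=\tilde O\Big(\frac{(1+c_r)H^5}{\epsilon^2}\Big).$$

(b) For every system, there are $(\epsilon,\delta)$-PAC learners with each of the budgets
$$\tilde O\Big(\frac{(1+c_r)H^5}{\epsilon^2}\big(H\log|\mathcal X|+\log\tfrac2\delta\big)\Big),\qquad \tilde O\Big(\frac{(1+c_r)H^7}{\epsilon^4}\big(H+\log\tfrac2\delta\big)\Big).$$

(c) Let $c_r\ge1$, $H\ge C$ and $\epsilon\le H/640$. There is a two-action system on which every $\epsilon$-accurate learner needs
$$N\ge\frac{(1+c_r)H^5}{C\epsilon^2}.$$

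*Remark 2.* For $c_r\gtrsim1$, the tabular rectangular rate is $\tilde\Theta(c_r|\mathcal S||\mathcal A|H^4/\epsilon^2)$ (Shi et al., 2023). Here a factor $H$ takes the place of $|\mathcal S||\mathcal A|$. The access models differ, since we know $f$. Theorem 1 shows that knowing $f$ is not by itself enough to remove the dimension.

**Theorem 3 (KL Uncertainty Set).** BRR is $\epsilon$-accurate with a sample budget
$$N\le\Big(\frac{(1+1/c_r)HL\log(3|\mathcal A|)}{\epsilon}\Big)^C\exp\Big(\frac{Cc_rHL}{\epsilon}\Big).$$
For $\epsilon\le H/16$, there is a system with two actions and two disturbances on which every $\epsilon$-accurate learner needs $N\ge\frac12\exp(c_rH^2/(32\epsilon))$.

## 4 Why Do We Need Non-Rectangular Robust Policies?

The *rectangular relaxation* lets nature choose a separate member of $\mathcal P(P^o)$ at every state-action pair. Let $\pi^{\rm rec}$ be optimal for this relaxation, and let $\pi^o$ be optimal for $P^o$.

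**Theorem 4 (Rectangularity Gap).** For each of the three divergences and every $c_r>0$, there are a finite system and a constant $b>0$, independent of $\gamma$, such that
$$\max\{V^{\pi^o},V^{\pi^{\rm rec}}\}\le V^*-b(H-3)/16.$$

Panaganti and Kalathil (2022) proved a gap of this order for the nominal policy. The conservatism of rectangular relaxations is well known. This elementary example shows that it can cost as much, in order, as ignoring the mismatch.

## 5 Sample Complexity Analysis

We analyze BRR without the cutoff $M\le4n$. By Chebyshev's inequality, the cutoff changes $\mathbb EJ$ by at most $1/(2n)$. Let $\hat P_m$ denote the empirical law of $m$ nominal samples $z_1,\ldots,z_m$.

For later use, we allow $\pi_B$ to maximize $F_\pi(\hat P_B)$ over any nonempty compact policy class $\Pi$. Fix a real law $Q=wP^o$ and let $x\sim Q^{\otimes L}$. The analysis passes through the *hindsight return*
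$$G(x)=2^{-M}\sum_{I\subseteq[M]}R_{\pi_{Z_I+x}}(x).$$
It uses the whole future disturbance sequence, so it need not be the return of any policy.

### 5.1 Comparison with the hindsight return

Let $p_t^-$ be the marginal of $p_t$ on $a_{0:t-1}$. Put $d_t=D_{\rm tv}(p_{t-1},p_t^-)$ and $\Sigma=d_1+\cdots+d_L$. The past actions have entropy at most $t\log|\mathcal A|$, so a typical sample point has little influence on their law.

**Lemma 1.** We have $|R_{\hat\pi}(x)-G(x)|\le\Sigma$. If $P^ow^2\le\kappa$, then
$$\mathbb E\Sigma\le\sqrt{\kappa L^3\log|\mathcal A|/n}.$$

Within $Z_I+x$, the real disturbances look like draws from a reweighting of that multiset. The policy $\pi_{Z_I+x}$ is robust to every admissible reweighting. This gives the following bound.

**Lemma 2.** Suppose that for every $m\in[n/2,2n]$:

(i) there are weights $u_i\ge0$, depending on $z_{1:m}$, such that
$$\tfrac1m\textstyle\sum_iu_i\delta_{z_i}\in\mathcal P(\hat P_m),\qquad\frac1m\sum_iu_i^2\le\kappa,\qquad\mathbb E\,\frac1m\sum_i|u_i-w(z_i)|\le\lambda;$$

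(ii) some fixed $\pi\in\Pi$ satisfies $\mathbb EF_\pi(\hat P_m)\ge v$.

Then $\mathbb EG(x)\ge v-L(\lambda+n^{-1/2})-(L^2\kappa+4)/n$.

Condition (ii) concerns a single policy. This is why we need no uniform convergence over policies.

### 5.2 Chi-square uncertainty set

Set $\kappa=1+c_r$. We first verify condition (i).

**Lemma 3.** If $Q\in\mathcal P(P^o)$ and $m\ge\kappa$, weights as in (i) exist with $\lambda\le C\sqrt{\kappa\log(2m)/m}$.

For condition (ii), we replace Bellman recursion by an interpolation argument. Write $\sigma_\mu(h)=\min_{Q\in\mathcal P(\mu)}Qh$.

**Lemma 4.** Let $\mathcal P$ be any set-valued map on distributions with nonempty values and a compact convex graph. Let $\Phi$ be a polynomial, $F(\mu)=\min_{\mathcal P(\mu)}\Phi$ and $\mu_t=(1-t)\mu+t\nu$. Suppose that
$$\sigma_\nu(h)-\sigma_{\mu_t}(h)\le(1-t)\Delta$$
whenever $t\in[0,1)$ and $h=\nabla\Phi(Q)$ with $Q\in\mathcal P(\mu_t)$. Then $F(\nu)\le F(\mu)+\Delta$.

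Only gradients of the return must now be covered, and their covering numbers do not depend on $|\mathcal S|$ or $|\mathcal X|$.

**Proposition 1.** For every fixed policy $\pi$,
$$\mathbb EF_\pi(\hat P_m)\ge F_\pi(P^o)-C\log^2(2m)\sqrt{\kappa L^3/m}.$$

To obtain the first PAC bound, we repeatedly halve the width of the class
$$\Pi(\rho,W)=\{\pi:\|R_\pi-\rho\|_\infty\le W\}.$$
This requires a learner whose output stays close to the class on every disturbance sequence.

**Lemma 5.** Let $\Pi=\Pi(\rho,W)$ be nonempty. A variant of BRR always satisfies $\|R_{\hat\pi}-\rho\|_\infty\le2W$. For every $Q\in\mathcal P(P^o)$, it also satisfies
$$\mathbb EJ(\hat\pi,Q)\ge\max_{\pi\in\Pi}F_\pi(P^o)-C\big(\log^2(2n)+\sqrt{\log|\mathcal A|}\big)\sqrt{\kappa L^3/n}.\tag{1}$$

All proofs, including those for TV and KL, are in Appendix B.

## 6 Conclusion and Future Work

Under a shared chi-square mismatch, an adaptive robust policy can be learned at the minimax rate on any state space. The choice of ball is decisive: KL forces an exponential dependence on accuracy, and TV forces a linear dependence on the number of disturbances.

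Three questions remain open. The first is whether the PAC criterion can be met at the rate of Theorem 2(a). The second is the exact dependence on $H$ and $c_r$ for TV. The third is which structured systems admit efficient algorithms with these guarantees.

# Appendix

## A Useful Technical Results

**Lemma 6 (Mecke equation; Last and Penrose, 2017, Chapter 4).** Let $B=\{z_i\}$ consist of $\mathrm{Poisson}(n)$ independent samples from $P^o$. Let $y\sim(P^o)^{\otimes k}$ be independent of $B$. For every $g\ge0$,
$$\mathbb E\sum_{i_1,\ldots,i_k\text{ distinct}}g(z_{i_1},\ldots,z_{i_k};B)=n^k\,\mathbb Eg(y;B+y).$$

**Lemma 7 (Random halves).** Fix points $y_1,\ldots,y_{2m}$ with empirical law $\nu$. Choose one point from each pair $(y_i,y_{m+i})$, independently and uniformly, and let $\mu$ be the empirical law of the chosen points. For a finite function class $\mathcal F$, with $0/0=0$,
$$\mathbb E\max_{g\in\mathcal F}\frac{|(\mu-\nu)g|}{\|g\|_\nu}\le\sqrt{\frac{2\log(2|\mathcal F|)}m}.$$

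*Proof.* The variable $(\mu-\nu)g$ is a Rademacher sum with variance at most $\|g\|_\nu^2/m$. Apply the sub-Gaussian maximal inequality. ∎

**Lemma 8 (Maurey's argument).** Let $\mathcal H$ be the convex hull of at most $(2m)^L$ functions from a set of at most $2m$ points to $[0,1]$. For $\beta\in(0,1]$, it has a sup-norm $\beta$-net of log-size at most $CL\log^2(2m)/\beta^2$.

*Proof.* Given a convex combination, sample $\lceil\log(5m)/(2\beta^2)\rceil$ vertices according to its weights. By Hoeffding's inequality, their average is within $\beta$ of it at all points with positive probability. Count these averages. ∎

## B Proof of the Theorems

### B.1 Proof of Theorem 1

**Part (a).** Let $\tau=D_{\rm tv}(\hat P_N,P^o)$. Each member of either ball is within TV distance $\tau$ of the other ball: move it toward the other center. Also,
$$|V_{\pi,Q}-V_{\pi,Q'}|\le\sum_t t\gamma^tD_{\rm tv}(Q,Q')\le H^2D_{\rm tv}(Q,Q').$$
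The empirical robust policy is therefore $2H^2\tau$-optimal. Finally, $\mathbb E\tau\le\frac12\sqrt{|\mathcal X|/N}$.

**Part (b).** Write $c=c_r$. Let $\mathcal X=([m]\times\{0,1\})\cup\{\circ,\star\}$, so that $m\ge2/c^2$. Set
$$\beta=\frac{128\epsilon}{c^2H}\le\frac14,\qquad\Lambda=\frac{1-\beta}{c+1/m}\in[4,1/c].$$
For $\theta\in\{0,1\}^m$, let $P_\theta(\circ)=1/2$ and $P_\theta(\star)=0$. Let $P_\theta(j,b)=(1\pm\beta)/(4m)$, with the plus sign when $b=\theta_j$.

Only the action $a_1\in\{0,1\}$ matters. If $x_1=(j,b)$, the loss is $1$ when $(a_1,x_2)=(0,\star)$, and $\Lambda$ when $(a_1,x_2)=(1,(j,1-b))$. In all other cases it is zero. The reward is zero before time $2$ and equals $1-c\cdot\text{loss}$ from then on. This uses one initial, $|\mathcal X|$ intermediate and three absorbing states.

Let $a(x)$ be the probability of action $1$ after $x_1=x$. The expected loss is
$$\ell(a,Q)=Q(\star)\sum_{j,b}Q(j,b)(1-a(j,b))+\Lambda\sum_jQ(j,0)Q(j,1)\big(a(j,0)+a(j,1)\big).$$

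*1) A policy that knows $\theta$.* Take $a(j,b)=\mathbf 1\{b=\theta_j\}$. For $Q\in\mathcal P(P_\theta)$, let $y_j=\sum_b(Q(j,b)-P_\theta(j,b))_+$ and $y=\sum_jy_j$. Then $Q(\star)\le c-y$ and $Q(j,0)Q(j,1)\le(\frac1{4m}+\frac{y_j}2)^2$. Hence
$$\ell(a,Q)\le(c-y)\Big(\frac{1-\beta}4+y\Big)+\Lambda\Big(\frac1{16m}+\frac y{4m}+\frac{y^2}4\Big).$$
The right side is convex in $y$ because $\Lambda\ge4$. At both $y=0$ and $y=c$, it equals
$$\ell^*=\frac{c(1-\beta)}4+\frac\Lambda{16m}.$$
So the optimal worst-case loss is at most $\ell^*$.

*2) An accurate learner correlates with $\theta$.* Let $\bar a$ be the learner's expected output under $P_\theta$. Accuracy gives $\ell(\bar a,Q)\le\ell^*+\zeta$ throughout the ball, where $\zeta=\epsilon/(c\gamma^2H)\le c\beta/32$. Put
$$s=\frac1m\sum_j\big(\bar a(j,0)+\bar a(j,1)\big),\qquad\tau_\theta=\frac1m\sum_j\big(\bar a(j,\theta_j)-\bar a(j,1-\theta_j)\big),$$
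and $\zeta'=\Lambda\beta^2/(16m)\le c\beta/128$.

First let nature move mass $c$ from $\circ$ to pair $j$, giving both symbols mass $\frac1{4m}+\frac c2$. Averaging the loss over $j$ yields $s(\ell^*-\zeta')\le\ell^*+\zeta$. Since $\ell^*-\zeta'\ge c/8$, we get $s-1\le8(\zeta+\zeta')/c$.

Next let nature move mass $c$ from $\circ$ to $\star$. The loss is
$$\ell^*-\zeta'+\frac{c\beta}4(1-\tau_\theta)-(s-1)\Big(\frac c4-\frac{\Lambda(1-\beta^2)}{16m}\Big).$$
The last bracket lies in $[0,c/4]$. Therefore $\frac{c\beta}4(1-\tau_\theta)\le3(\zeta+\zeta')$, which gives $\tau_\theta\ge1/2$ for every $\theta$.

*3) Assouad's argument.* Pair each $\theta$ with the vector obtained by flipping its $j$th bit. This shows that the average of $\tau_\theta$ is at most the largest distance $D_{\rm tv}(P_\theta^{\otimes N},P_{\theta'}^{\otimes N})$ between neighbors. For neighbors,
$$D_{\rm kl}(P_\theta,P_{\theta'})=\frac\beta{2m}\log\frac{1+\beta}{1-\beta}\le\frac{4\beta^2}{3m}.$$
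Pinsker's inequality gives $N\ge3m/(8\beta^2)$. ∎

### B.2 Proof of Theorem 2

**Proof of Lemma 1.** Fix $Z$ and $x$, and let $\hat p_t$ be the law of the actions $a_{0:t}$ played by BRR. Then $\hat p_0=p_0$. The same conditional kernel extends $\hat p_{t-1}$ to $\hat p_t$ and $p_t^-$ to $p_t$. Thus
$$D_{\rm tv}(\hat p_t,p_t)=D_{\rm tv}(\hat p_{t-1},p_t^-)\le D_{\rm tv}(\hat p_{t-1},p_{t-1})+d_t.$$
Both $R_{\hat\pi}(x)$ and $G(x)$ are expectations of the same $[0,1]$-valued return, under $\hat p_L$ and $p_L$ respectively. This proves the first claim.

Now fix $x_{1:t-1}$. Let $q_B=\pi_{B+x_{1:t-1}}(\cdot\|x_{1:t-1})$, a distribution on $\mathcal A^t$. With $I$ a uniformly random subset of $[M]$, define
$$d(Z,y)=D_{\rm tv}(\mathbb E_Iq_{Z_I},\ \mathbb E_Iq_{Z_I+y}).$$
Then $d_t=d(Z,x_t)$.

For fixed $Z$, draw $I$ and then $Y\sim q_{Z_I}$. Let $b_i=\mathbf 1\{i\in I\}$. The laws of $Y$ given $b_i=0$ and $b_i=1$ are at distance $d(Z-z_i,z_i)$. Each is at half this distance from the law of $Y$. Pinsker's inequality therefore bounds the mutual information by $\mathsf I(Y;b_i)\ge d(Z-z_i,z_i)^2/2$. Since the bits are independent,
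$$\sum_id(Z-z_i,z_i)^2\le2\sum_i\mathsf I(Y;b_i)\le2\,\mathsf I(Y;b_{1:M})\le2t\log|\mathcal A|.$$
Lemma 6, with intensity $2n$, gives $\mathbb E_{Z,\,y\sim P^o}\,d(Z,y)^2\le t\log|\mathcal A|/n$. By Cauchy-Schwarz,
$$\mathbb Ed_t=\mathbb E_{Z,\,y\sim P^o}[w(y)d(Z,y)]\le\sqrt{\kappa t\log|\mathcal A|/n}.$$
Sum over $t\le L$. ∎

**Proof of Lemma 2.** The multiset $B=Z_I$ consists of $m\sim\mathrm{Poisson}(n)$ nominal samples. Relabel them $z_1,\ldots,z_m$. By Lemma 6,
$$\mathbb EG(x)=\mathbb E\sum_{i_1,\ldots,i_L\text{ distinct}}\ \prod_{j=1}^L\frac{w(z_{i_j})}n\;R_{\pi_B}(z_{i_1},\ldots,z_{i_L}).\tag{2}$$
Suppose $m\in[n/2,2n]$. Put $q_i=u_i/m$, $q_i'=\min\{q_i,w(z_i)/n\}$ and $\xi=1-\sum_iq_i'$.

Restrict $(q')^{\otimes L}$ to tuples of distinct indices. This measure lies below both $q^{\otimes L}$ and the weights in (2). Its mass is at least
$$1-L\xi-\binom L2\sum_iq_i^2\ge1-L\xi-L^2\kappa/n.$$
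Let $\tilde Q=\sum_iq_i\delta_{z_i}\in\mathcal P(\hat P_B)$. The sum in (2) is therefore at least $J(\pi_B,\tilde Q)-L\xi-L^2\kappa/n$. By the optimality of $\pi_B$,
$$J(\pi_B,\tilde Q)\ge F_{\pi_B}(\hat P_B)\ge F_\pi(\hat P_B).$$
Moreover,
$$\xi\le\frac1m\sum_i|u_i-w(z_i)|+|1-m/n|\,\hat P_Bw,$$
so $\mathbb E[\xi\mid m]\le\lambda+|1-m/n|$. Finally, $\mathbb E|1-m/n|\le n^{-1/2}$. The event $m\notin[n/2,2n]$ has probability at most $4/n$, and on it the sum in (2) is nonnegative. ∎

**Proof of Lemma 3.** Let $g=w-1$, so $P^og=0$ and $P^og^2\le c_r$. We shrink $g$ toward zero until it is feasible for $\hat P=\hat P_m$.

Put $k_0=\lceil\log_2m\rceil$. For $|k|\le k_0$, define
$$E_k=\{2^{k-1}<|g|\le2^k\},\qquad b_k=P^o(g^2\mathbf 1_{E_k}),\qquad\hat b_k=\hat P(g^2\mathbf 1_{E_k}).$$
Set $g'=\min\{1,b_k/\hat b_k\}\,g$ on $E_k$, with factor $1$ if $\hat b_k=0$. Set $g'=0$ elsewhere. Then $\hat P(g')^2\le\sum_kb_k\le c_r$.

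The contribution of $E_k$ to $\hat P|g-g'|$ is at most $2^{1-k}(\hat b_k-b_k)_+$. Since $\operatorname{Var}\hat b_k\le4^kb_k/m$, its expectation is at most $2\sqrt{b_k/m}$. Outside these sets, $|g|\le1/m$ or $|g|>m$. Hence
$$\mathbb E\hat P|g-g'|\le2\sqrt{(2k_0+1)c_r/m}+\kappa/m.$$

Now scale down the positive or the negative part of $g'$, whichever has the larger empirical mean, to obtain $g''$ with $\hat Pg''=0$. The additional $L_1(\hat P)$ change is
$$|\hat Pg'|\le|\hat Pg|+\hat P|g-g'|,$$
and $\mathbb E|\hat Pg|\le\sqrt{c_r/m}$. The weights $u_i=1+g''(z_i)$ lie between $1$ and $w(z_i)$. They have mean $1$ and mean square at most $\kappa$, as required. ∎

**Proof of Lemma 4.** Fix $\Delta'>\Delta$. Minimize $\Phi(Q)+(1-t)\Delta'$ over the compact convex set $\{(t,Q):t\in[0,1],\ Q\in\mathcal P(\mu_t)\}$.

Suppose a minimizer $(t,Q)$ has $t<1$, and put $h=\nabla\Phi(Q)$. First-order optimality at this fixed $t$ gives $Qh=\sigma_{\mu_t}(h)$. Choose $Q'\in\mathcal P(\nu)$ with $Q'h=\sigma_\nu(h)$. Along the segment toward $(1,Q')$, the objective has initial derivative
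$$\sigma_\nu(h)-\sigma_{\mu_t}(h)-(1-t)\Delta'<0,$$
a contradiction. The minimum is thus attained at $t=1$, so $F(\nu)\le F(\mu)+\Delta'$. Let $\Delta'\downarrow\Delta$. ∎

**Proof of Proposition 1.** Draw $2m$ nominal samples, and form $\nu$ and $\mu$ as in Lemma 7. They have the laws of $\hat P_{2m}$ and $\hat P_m$. Condition on the $2m$ points. Put $\ell=\log(2m)$ and $\Phi(Q)=Q^{\otimes L}R_\pi$. The graph of $\mathcal P$ is compact and convex, since $D_{\rm c}$ is jointly convex and lower semicontinuous.

*1) The gradients.* For $\omega\in\mathcal X^{L-1}$, let $k_\omega(y)$ be the average of $R_\pi$ over the $L$ ways to insert $y$ into $\omega$. Then
$$\nabla\Phi(Q)=L\sum_\omega Q^{\otimes(L-1)}(\omega)\,k_\omega.$$
Every $Q\in\mathcal P(\mu_t)$ is supported on the $2m$ points. So, on these points, $\nabla\Phi(Q)/L$ belongs to a class $\mathcal H$ as in Lemma 8. This class does not depend on the random half.

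*2) Duality.* Dualizing the constraint that $Q$ has total mass one gives the standard formula (Duchi and Namkoong, 2021)
$$\sigma_\mu(h)=\sup_{\eta\in\mathbb R}\{\eta-\sqrt\kappa\,\|(\eta-h)_+\|_\mu\}.$$
Define, with $0/0=0$,
$$S=\sup\Big\{\frac{(\mu-\nu)g^2}{\|g\|_\nu}:\ g=(\eta-h)_+,\ h\in\mathcal H,\ \eta\in\mathbb R\Big\}.$$
Concavity of the square root gives $\|g\|_{\mu_t}\le\|g\|_\nu+(1-t)S/2$ for all such $g$. Since $\sigma$ is positively homogeneous, Lemma 4 yields
$$F_\pi(\nu)-F_\pi(\mu)\le L\sqrt\kappa\,S/2.\tag{3}$$

*3) Chaining.* If $\eta\le0$, then $g=0$. Consider $\eta\in[0,1]$. For $j\ge0$, approximate $h$ and $\eta$ within $2^{-j}$ by a net point $h_j$ and a grid point $\eta_j\in[0,1]$. Put $g_j=(\eta_j-h_j-2^{1-j})_+$. Then
$$g_0=0,\qquad0\le g_j\le g,\qquad g-g_j\le4\cdot2^{-j}.$$
Consequently $\|g_j^2-g_{j-1}^2\|_\nu\le16\cdot2^{-j}\|g\|_\nu$. By Lemma 8, the set of possible increments $g_j^2-g_{j-1}^2$ has log-size at most $CL\ell^24^j$. By Lemma 7, level $j$ contributes at most $C\ell\sqrt{L/m}$ to the expected supremum.

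Stop at $j_0=\lceil\log_2(2m)\rceil$. Since $\mu\le2\nu$ and $0\le g^2-g_{j_0}^2\le8\cdot2^{-j_0}g$, the remainder contributes at most $4/m$.

For $\eta>1$, write $g=g'+u$ with $g'=1-h$ and $u=\eta-1$. Then
$$(\mu-\nu)g^2=(\mu-\nu)(g')^2-2u(\mu-\nu)h,\qquad\|g\|_\nu\ge\max\{\|g'\|_\nu,u\}.$$
This case adds at most $2\max_\omega|(\mu-\nu)k_\omega|$, where $\omega$ ranges over tuples of sample points. By Lemma 7, its expectation is at most $C\sqrt{L\ell/m}$. Altogether $\mathbb ES\le C\ell^2\sqrt{L/m}$.

*4) Doubling.* By (3),
$$\mathbb EF_\pi(\hat P_{2m})-\mathbb EF_\pi(\hat P_m)\le C\log^2(2m)\sqrt{\kappa L^3/m}.$$
Sum this over the sample sizes $m,2m,4m,\ldots$. The sum is at most a constant times its first term. The function $F_\pi$ is lower semicontinuous because the graph of $\mathcal P$ is compact. The law of large numbers and Fatou's lemma give $\liminf_i\mathbb EF_\pi(\hat P_{2^im})\ge F_\pi(P^o)$, which completes the proof. ∎

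**Proof of Theorem 2(a).** Apply Lemma 2 with the weights of Lemma 3 and a policy maximizing $F_\pi(P^o)$ over $\Pi$. Proposition 1 supplies condition (ii). Together with Lemma 1, this proves (1) for BRR. Here we may assume $n\ge2\kappa L^3$, since otherwise (1) is trivial, and then the terms of order $1/n$ are absorbed.

Take $\Pi$ to be all policies. For $n$ of the order stated in the theorem, the error in (1) is at most $\alpha$. ∎

**Proof of Lemma 5.** Choose every $\pi_B$ in $\Pi$. Let $\tau$ be the largest $t\in\{0,\ldots,L\}$ with $d_1+\cdots+d_t\le W$. In Algorithm 1, replace $\pi_{Z_I+x_{1:t}}$ by $\pi_{Z_I+x_{1:\min(t,\tau)}}$. This is a valid policy, because $\min(t,\tau)$ is determined by $Z$ and $x_{1:t}$.

The discrepancy between consecutive action laws is now $d_t$ for $t\le\tau$ and zero afterwards. Put $G'(x)=\mathbb E_IR_{\pi_{Z_I+x_{1:\tau}}}(x)$. The first part of the proof of Lemma 1 gives
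$$|R_{\hat\pi}(x)-G'(x)|\le\min\{W,\Sigma\}.$$
Both $G(x)$ and $G'(x)$ are within $W$ of $\rho(x)$. This proves $\|R_{\hat\pi}-\rho\|_\infty\le2W$.

Also, $G(x)=G'(x)$ unless $\Sigma>W$, so $|G(x)-G'(x)|\le2\Sigma$. Hence $|R_{\hat\pi}(x)-G(x)|\le3\Sigma$, and (1) follows as in part (a). ∎

**Proof of Theorem 2(b).**

*First bound.* Use $T=\lceil\log_2(4/\alpha)\rceil$ stages, each with fresh samples. Choose $n$ so that the error in (1) is at most $\alpha/(2T)$. Start from $\Pi(0,1)$, the class of all policies.

Given the current class $\Pi(\rho,W)$, run the learner of Lemma 5 independently
$$k=\big\lceil32\log(2T|\mathcal X|^L/\delta)\big\rceil$$
times. Let $\rho'$ be the average of the $k$ functions $R_{\hat\pi}$, and pass to $\Pi(\rho',W/2)$. This class is nonempty, since it contains the uniform mixture of the outputs.

Condition on the earlier stages. Let $\bar\pi$ be the mixture of the learner's outputs over its random sample, so that $R_{\bar\pi}=\mathbb ER_{\hat\pi}$. By (1),
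$$F_{\bar\pi}(P^o)\ge\max_{\pi\in\Pi(\rho,W)}F_\pi(P^o)-\frac\alpha{2T}.$$
Each $R_{\hat\pi}(x)$ lies in a fixed interval of length $4W$. Hoeffding's inequality and a union bound give
$$\Pr\big(\|\rho'-R_{\bar\pi}\|_\infty>W/2\big)\le2|\mathcal X|^Le^{-k/32}\le\delta/T.$$
Outside this event, the new class contains $\bar\pi$.

With probability at least $1-\delta$, the final class therefore contains a policy with $F_\pi(P^o)\ge v^*-\alpha/2$. Any two of its members have returns within $2\cdot2^{-T}\le\alpha/2$ on every sequence. Output any member. The total number of samples is at most $4nkT$.

*Second bound.* Run BRR independently $k$ times, with error at most $\alpha/2$ in (1). Output the uniform mixture $\tilde\pi$, and put $\Gamma=\mathbb ER_{\tilde\pi}-R_{\tilde\pi}$. Fix $\lambda>0$. By Hoeffding's lemma and Markov's inequality, with probability at least $1-\delta$,
$$(P^o)^{\otimes L}e^{\lambda\Gamma}\le e^{\lambda^2/(8k)}/\delta.$$
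Every $Q\in\mathcal P(P^o)$ has $D_{\rm kl}(Q,P^o)\le\log\kappa$ by Jensen's inequality. The Donsker-Varadhan inequality $\mu g\le D_{\rm kl}(\mu,\nu)+\log\nu e^g$ then gives, for all such $Q$,
$$Q^{\otimes L}\Gamma\le\frac{L\log\kappa+\log(1/\delta)}\lambda+\frac\lambda{8k}.$$
Take $\lambda=2k\alpha$ and $k=\lceil2(L\log\kappa+\log(1/\delta))/\alpha^2\rceil$. The right side is at most $\alpha/2$. ∎

The remaining lower bounds use the following observation.

**Lemma 9.** Suppose the only decision is an initial choice between a safe action of value $u$ and a risky action. An $\epsilon$-accurate learner chooses the safe action with probability at most $1/4$ if the risky action has robust value at least $u+4\epsilon$. It does so with probability at least $3/4$ if that value is at most $u-4\epsilon$.

*Proof.* Evaluate the learner under a worst-case law for the risky action. Under this law the better action earns $V^*$, and the other loses at least $4\epsilon$. ∎

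**Proof of Theorem 2(c).** Here $\kappa\ge2$. Put $T=\lceil H\rceil$, $m=\lceil e^{T/10}\rceil$, $q_0=1-1/T$ and $\lambda=640\epsilon/H\le1$. We take $T$ larger than an absolute constant. By continuity, there is $p\in(0,1/\kappa]$ with
$$\frac{q_0^2}p+\frac{(1-q_0)^2}{1-p}=\kappa.$$

Let $\mathcal X=\{0,1\}^m$, and let $E_j$ be the set of vectors whose $j$th coordinate is $1$. Under $P_0$, the coordinates are independent with mean $p$. Under $P_j$, the mean of coordinate $j$ is raised to $p'=p(1+7\lambda/T)$. By the choice of $p$ and data processing, the maximum of $Q(E_j)$ over $\mathcal P(P_0)$ is $q_0$.

Let $\mathcal E=\bigcup_jE_j^T\subseteq\mathcal X^T$. The risky action pays $1$ at every time $t\ge T$ if $x_{1:T}\notin\mathcal E$, and pays nothing otherwise. Its robust value is $\gamma^TH(1-U(P^o))$, where
$$U(P)=\max_{Q\in\mathcal P(P)}Q^{\otimes T}(\mathcal E).$$

*1) The worst case under $P_0$.* Fix $j$. By symmetry, some $Q$ attaining $U(P_0)$ has $q:=Q(E_j)=\max_iQ(E_i)$. For $i\ne j$, Cauchy-Schwarz gives $Q(E_i\cap E_j)\le\sqrt\kappa\,p\le2^{-1/2}$. Thus $Q(E_i)\le(1+2^{-1/2})/2\le e^{-0.15}$, and
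$$\beta:=Q^{\otimes T}(\mathcal E\setminus E_j^T)\le e^{-T/20}.$$
Since $q^T+\beta\ge q_0^T\ge1/4$, we have $q^T\ge1/5$. Hence $1/T\le1-q\le2/T$.

*2) A worse case under $P_j$.* Let $Q'=(1-\lambda)Q+\lambda Q(\cdot\mid E_j)$. Wherever $Q>0$,
$$(Q'/Q)^2\le(1+3\lambda/T)^2\le P_j/P_0\ \text{ on }E_j,\qquad(Q'/Q)^2\le1-7\lambda/T\le P_j/P_0\ \text{ off }E_j.$$
So $(Q')^2/P_j\le Q^2/P_0$ pointwise, and $Q'\in\mathcal P(P_j)$. Since $Q'(E_j)\ge q+\lambda/T$ and $Q'\ge(1-\lambda)Q$,
$$U(P_j)\ge q^T+\lambda/5+(1-\lambda T)\beta\ge U(P_0)+\lambda/10.$$
As $\gamma^T\ge1/8$, the robust values under $P_0$ and $P_j$ differ by at least $H\lambda/80=8\epsilon$. Set the safe value $4\epsilon$ below the former.

*3) Testing.* By Lemma 9, the mixture $\frac1m\sum_jP_j^{\otimes N}$ is at TV distance at least $1/2$ from $P_0^{\otimes N}$. Its chi-square divergence from $P_0^{\otimes N}$ is therefore at least $1$. The $m$ likelihood ratios are independent under $P_0^{\otimes N}$, so this divergence equals $((1+\zeta)^N-1)/m$, where
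$$\zeta=\frac{(p'-p)^2}{p(1-p)}\le\frac{98\lambda^2}{\kappa T^2}.$$
Thus $N\ge(\log m)/\zeta\ge\kappa T^3/(980\lambda^2)$, which is the claimed bound. ∎

### B.3 Proof of Theorem 3

**Upper bound.** Write $c=c_r$ and $\phi(w)=w\log w-w+1$, so that $D_{\rm kl}(w\mu,\mu)=\mu\phi(w)$. Put $K=\max\{3,e^{4cL/\alpha}\}$ and
$$\mathcal P_K(\mu)=\{Q\in\mathcal P(\mu):Q\le K\mu\}.$$
This map has a compact convex graph. Define $F^K_\pi$ and $\sigma^K_\mu$ using $\mathcal P_K$. Note that $0\le\phi\le K^2$ on $[0,K]$.

*1) Capping.* Let $w\mu\in\mathcal P(\mu)$. Since $\phi(w)\ge(w-K)_+\log K$, capping $w$ at $K$ removes mass at most $c/\log K$. Restore this mass by moving values below $1$ toward $1$. Neither operation increases $\phi$. The resulting law lies in $\mathcal P_K(\mu)$, and every $J(\pi,\cdot)$ changes by at most $Lc/\log K\le\alpha/4$.

Hence $F_\pi\le F^K_\pi\le F_\pi+\alpha/4$. At a further cost of $\alpha/4$, we may assume that the real law satisfies $w\le K$.

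*2) Reweighting.* Let $\hat b=\hat P_m\phi(w)$, and multiply $w-1$ by $\theta=\min\{1,c/\hat b\}$. By convexity, the empirical mean of $\phi$ is now at most $c$. Since $\operatorname{Var}\hat b\le K^2c/m$,
$$\mathbb E(1-\theta)\le\mathbb E(\hat b-c)_+/c\le K/\sqrt{cm}.$$
Recenter as in the proof of Lemma 3. This gives condition (i) of Lemma 2 with $\kappa=K$ and $\lambda\le2K^2/\sqrt{cm}+\sqrt{K/m}$.

*3) A fixed policy.* Let $\psi_b(y)=\min_{0\le w\le K}\{wy+b\phi(w)\}$. By the minimax theorem,
$$\sigma^K_\mu(h)=\sup_{\eta\in\mathbb R,\ b\ge0}\{\eta-bc+\mu\psi_b(h-\eta)\}.$$
Let $0\le h\le1$. For $\eta\le0$, a minimizing $w$ can be taken at most $1$, so the objective is nondecreasing in $\eta$. Similarly, it is nonincreasing for $\eta\ge1$. Taking $w=1$ bounds it by $1-bc$, and it equals zero at $\eta=b=0$. We may thus restrict to $\eta\in[0,1]$ and $b\in[0,1/c]$.

With $\mu,\nu,\mathcal H$ as in Proposition 1, Lemma 4 applies with
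$$\Delta=L\sup_{h\in\mathcal H,\,\eta,\,b}|(\mu-\nu)\psi_b(h-\eta)|.$$
These functions are bounded by $K$ in absolute value, and are $K^2$-Lipschitz in each of $h$, $\eta$ and $b$. Lemmas 7 and 8, at the single scale $m^{-1/4}$, give
$$\mathbb E\Delta\le CLK^2\sqrt{L+1/c}\;\log(2m)\,m^{-1/4}.$$
The doubling argument bounds $F^K_\pi(P^o)-\mathbb EF^K_\pi(\hat P_m)$ by a constant times the same quantity.

Apply this to a policy attaining $v^*$, and use Lemmas 1 and 2. We obtain
$$\mathbb EJ(\hat\pi,Q)\ge v^*-\frac\alpha2-\big(KL(1+1/c)\log(3|\mathcal A|)\big)^Cn^{-1/5}.$$
The stated budget makes the last term at most $\alpha/2$.

**Lower bound.** Let $\mathcal X=\{0,1\}$. The risky action pays $1$ per step until the first disturbance equal to $1$. The safe action has value $H-4\epsilon$. If $P^o=\delta_0$, the ball is a singleton and the risky action has robust value $H$.

Put $q=16\epsilon/(\gamma H^2)\le1$ and $p=\min\{q,e^{-c/q}\}$. If $P^o=\mathrm{Ber}(p)$, the ball contains $\mathrm{Ber}(q)$. Indeed, either $p=q$, or the divergence is at most $q\log(1/p)=c$. The robust value of the risky action is then at most
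$$\frac H{1+\gamma qH}=\frac H{1+16\epsilon/H}\le H-8\epsilon.$$
The two sample laws are at TV distance at most $Np$. Lemma 9 gives $Np\ge1/2$, so $N\ge\frac12e^{c/q}\ge\frac12e^{cH^2/(32\epsilon)}$. ∎

### B.4 Proof of Theorem 4

Let $P^o$ be uniform on $\{-1,1\}$. Each of the three balls has the form $\{Q:|\mathbb E_Qx|\le b\}$ for some $b\in(0,1]$. The initial action selects one of three reward streams, paid at times $t\ge1$:
$$\text{bet: }\ \frac12+\frac b8+\frac{x_t}4,\qquad\text{safe: }\ \frac12-\frac b{16},\qquad\text{hedge: }\ \frac12+\frac{(-1)^tx_t}4.$$
The state records the choice, the parity of $t$ and the last disturbance.

The nominal policy bets, and has robust value $(\frac12-\frac b8)(H-1)$. In the rectangular relaxation, nature can alternate the bias, so hedging earns only $\frac12-\frac b4$ per step. The rectangular robust policy therefore chooses the safe stream, of value $(\frac12-\frac b{16})(H-1)$.

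Under any single law $Q$ in the ball, hedging earns at least
$$\frac{H-1}2-\frac b4\cdot\frac\gamma{1+\gamma}\ge\frac{H-1}2-\frac b8.$$
This exceeds both values by at least $b(H-3)/16$. ∎
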